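\documentclass[preprint,11pt]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\P{\mathrm{P}}
\def\E{\mathrm{E}}
\newcommand{\lcx}{\le_{\mathrm{cx}}}

\begin{document}

\begin{frontmatter}

\title{Fairness and minimax particle slowdown in the preemptive highest response ratio M/G/1 queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the M/G/1 queue with load $\rho<1$ in which the server works, preemptively, on the job with the largest ratio of time in system to size. The slowdown of a particle of work is its waiting time divided by the size of its job. We prove that its mean is $1/(2(1-\rho))$ for every job size and every size distribution. In the convex order it decreases with the job size and is largest in the M/D/1 queue. Hence the rule is minimax, over size distributions with a given load, for every increasing convex cost of particle slowdown. Whole jobs of every size have a smaller mean slowdown than under processor sharing, and their slowdown exceeds $t$ with probability at most $e^{3-2(1-\rho)t}$, even for heavy-tailed sizes. More generally, let a job of size $x$ accumulate preemptive priority at rate $b(x)$. Its mean slowdown is at most that of processor sharing, for all sizes, distributions and loads, if and only if $\sup_x xb(x)\le 2\inf_x xb(x)$.
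\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Consider a single server that knows the size of each job and wishes to keep delays in proportion to sizes. The usual measure of success is the slowdown of a job, that is, its sojourn time divided by its size. The most direct way to control it is to work at all times on the job for which the time since arrival, divided by the size, is largest. This is the preemptive form of the highest response ratio next (HRRN) rule of \cite{BH1971}, and below HRRN always refers to this form. It is an accumulating priority (AP) regime with one class for each size, in which a job of size $x$ gains priority at rate $1/x$. This paper shows that, in the M/G/1 queue with load $\rho<1$, these rates give exact guarantees that hold for all size distributions.

For the AP queue with finitely many classes, recursions for the mean waiting times go back to \cite{K1964}. Recursions for the Laplace--Stieltjes transforms (LST) were found in \cite{STZ2014} for non-preemptive service and in \cite{FD2017} for preemptive service. Mean waiting times with a continuum of rates were considered in \cite{HR2016}. For finitely many classes with light-tailed input, the regime maximizes the decay rate of the largest weighted delay \cite{SR2001}. Our starting point is the work of Kella and Ravner \cite{KR2017}, who regard the input as a stream of infinitesimal particles and express the waiting time of a lowest priority particle as a first-passage time. Particles turn out to be the level at which HRRN has a simple description.

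The standard benchmark for slowdown is processor sharing (PS), under which jobs of all sizes have mean slowdown $1/(1-\rho)$. A discipline is called always fair in \cite{WH2003} if it never exceeds this value, for any job size, size distribution or load. It is shown there that first come first served (FCFS), preemptive shortest job first and shortest remaining processing time all fail this test. The fair sojourn protocol \cite{FH2003} passes it by simulating a PS queue and following its order of departures. Against adversarial input, no online rule keeps the largest slowdown within a constant factor of the optimum \cite{BCM1998}. The M/D/1 queue was proposed as a benchmark for worst-case mean slowdown in \cite{M2007}, with the arrival rate held fixed rather than the load.

Our main result, Theorem~\ref{thm:main}, concerns the waiting time of a particle divided by the size of its job. Under HRRN the mean of this ratio depends on the load alone. In the convex order the ratio decreases with the job size, and it is dominated by its counterpart in the M/D/1 queue with the same load. No discipline can improve on that bound. Thus one rule, with no parameters, is exactly minimax for all loads and all increasing convex costs of particle slowdown. For whole jobs, Theorem~\ref{thm:fair} gives the mean slowdown in closed form, shows that HRRN is always fair, and determines all size-dependent AP rates with this property. Theorem~\ref{thm:tail} gives an exponential bound on the slowdown that is uniform over sizes and distributions. To our knowledge these results are new. They require no moment of the job size beyond the first.

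We begin with two criteria for comparing distributions through their transforms. We then derive the waiting time LST for an arbitrary joint distribution of sizes and rates. For finitely many classes this is the setting of \cite{FD2017}, but we need a formula that can be differentiated with respect to the rate. The main result comes from the fact that, under HRRN, this derivative has a definite sign in the convex order.

\section{Preliminary technicalities}\label{sec:prelim}

By Bernstein's theorem, a function on $(0,\infty)$ is completely monotone (CM) if and only if it is the Laplace transform of a non-negative measure on $[0,\infty)$. Sums, products and finite-valued mixtures of CM functions are CM (see Chapter~1 of \cite{SSV2012}). We write $X\lcx Y$ if $\E f(X)\le \E f(Y)$ for all convex $f$. For integrable variables this is equivalent to $\E X=\E Y$ together with $\E(X-y)^+\le\E(Y-y)^+$ for all $y$ (Section~3.A of \cite{SS2007}).

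\begin{lemma}\label{lemma:order}
Let $X$ and $Y$ be non-negative random variables.
\begin{enumerate}
\item[(i)] If $\theta^{-1}(\E e^{-\theta X}-\E e^{-\theta Y})$ is CM, then $\P(X>y)\le\P(Y>y)$ for all $y$.
\item[(ii)] If $\E X=\E Y<\infty$ and $\theta^{-2}(\E e^{-\theta Y}-\E e^{-\theta X})$ is CM, then $X\lcx Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
The two expressions are the Laplace transforms of the right continuous functions $\P(Y>y)-\P(X>y)$ and $\E(y-Y)^+-\E(y-X)^+$. By uniqueness, each function is non-negative when its transform is CM. If the means agree, the second one equals $\E(Y-y)^+-\E(X-y)^+$.
\end{proof}

Let $J$ be a compound Poisson process whose L\'evy measure $\mu$ on $(0,\infty)$ satisfies $\int x\mu(dx)<1$, and put $\tau(y)=\inf\{t\ge0:t-J(t)>y\}$. Then $\tau$ is a subordinator and
\begin{equation}\label{eq:passage}
\E e^{-\alpha\tau(y)}=e^{-y\Phi(\alpha)}\ ,
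\end{equation}
where $\Phi$ is the inverse of $q\mapsto q-\int(1-e^{-qx})\mu(dx)$ (Section~3.3 of \cite{K2006}). Since $\Phi$ is the Laplace exponent of a subordinator, the functions $\Phi'(\alpha)$, $\Phi(\alpha)/\alpha$ and $e^{-y\Phi(\alpha)}$ are CM.

We also use the Mecke formula (Theorem~4.1 of \cite{LP2017}): for a Poisson process $\Pi$ with intensity measure $\Lambda$ and a measurable $f\ge0$,
\begin{equation*}
\E\sum_{p\in\Pi}f(p,\Pi)=\int\E f(p,\Pi\cup\{p\})\Lambda(dp)\ .
\end{equation*}

The functions
\begin{equation*}
h(z)=\int_0^1e^{-zt}dt=\frac{1-e^{-z}}{z}\ ,\qquad \kappa(z)=\int_0^1te^{-zt}dt
\end{equation*}
will appear often. They satisfy
\begin{equation}\label{eq:hk}
h'(z)=-\kappa(z)\ ,\qquad h(z)-z\kappa(z)=e^{-z}\ .
\end{equation}

Finally, $U$ denotes a uniform variable on $(0,1)$, independent of everything else, and $V$ denotes the stationary workload of the M/D/1 queue with unit sizes and load $\rho$. Thus $V+U$ is the waiting time of a typical particle in that queue under FCFS. By the Pollaczek--Khinchine formula,
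\begin{equation}\label{eq:MD1}
\P(V\in\cdot)=(1-\rho)\delta_0+\rho\,\P(V+U\in\cdot)\ ,\qquad \E(V+U)=\frac{1}{2(1-\rho)}\ .
\end{equation}

\section{AP queue with size-dependent rates}\label{sec:model}

Jobs are the points $(a,x,w)$ of a Poisson process on $\mathbb{R}\times(0,\infty)^2$ with intensity $da\,\nu(dx,dw)$, where $\nu$ is a finite non-zero measure with $\rho=\int x\,d\nu<1$. Here $a$ is the arrival time, $x$ is the size, and $w$ is the reciprocal of the AP rate, which we call the \emph{scale}. The priority of the job at time $t\ge a$ is $(t-a)/w$. HRRN is the case $w=x$, and in that case we identify $\nu$ with its first marginal.

One job \emph{outranks} another if it has a higher priority, or the same priority and a smaller scale. The server works at unit rate on the top ranked job present, and interrupted work is resumed without loss. Almost surely, each busy period contains finitely many jobs, and two jobs change order at most once. Hence this defines a stationary, right continuous schedule.

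For $u>0$ and $q\ge0$ let
\begin{align}
\varphi_u(q)&=q-\int_{w\le u}(1-e^{-qx})\,d\nu\ ,\nonumber\\
\psi_u(q)&=\int_0^u\varphi_v(q)dv=u\varphi_u(q)+\int_{w\le u}w(1-e^{-qx})\,d\nu\ .\label{eq:psi}
\end{align}
With $\rho_u=\int_{w\le u}x\,d\nu$ we have
\begin{equation}\label{eq:bounds}
1-\rho_u\le\varphi_u'(q)\le1\ ,\qquad (1-\rho_u)u\le\psi_u'(q)\le u\ .
\end{equation}
For $\theta>0$ let $q_u=q_u(\theta)$ be the solution of $\psi_u(q_u)=\theta$, and let $\dot q_u=1/\psi_u'(q_u)$ be its derivative in $\theta$.

\subsection{A tagged particle}\label{sec:tagged}

Add a tagged job with scale $u$ at time $0$, and let $T_u(y)$ be the infimum of the times at which its attained service exceeds $y\ge0$. The size of the tagged job is irrelevant, provided that it is larger than $y$. By the Mecke formula, $T_u(y)$ is the steady state waiting time of the particle at position $y$ in a job with scale $u$. Suppressing $\theta$, put
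\begin{equation*}
F(u)=\E e^{-\theta T_u(0)/u}\ .
\end{equation*}
Part (i) of the next lemma is a version of the Poisson property that underlies \cite{STZ2014}. Part (ii) is the overtaking argument of \cite{KR2017}, started when the tagged job enters service.

\begin{lemma}\label{lemma:tagged}
Let $u>0$, $y\ge0$ and $T=T_u(y)$.
\begin{enumerate}
\item[(i)] The other jobs with scale $w\le u$ that are present at time $T$ are those with $T-wT/u<a\le T$. None of them has been served. Given $T$, they form a Poisson process with intensity $da\,\nu(dx,dw)$ on this region.
\item[(ii)] The process $T_u(\cdot)-T_u(0)$ is independent of $T_u(0)$ and is distributed as $\tau(\cdot)$, with $\mu(dx)=\int_{w\le u}(1-w/u)\nu(dx,dw)$. In particular,
\begin{equation}\label{eq:residence}
\E e^{-\theta T_u(y)/u}=F(u)e^{-yq_u}\ .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
For $t\ge0$ let $C_t=\{(a,x,w):w\le u,\ a>t(1-w/u)\}$. These sets decrease in $t$. Let $\mathcal G_t$ be generated by the jobs outside $C_t$. A job in $C_t$ arrives after time $0$ and is outranked by the tagged job up to time $t$. Deleting all such jobs therefore leaves the schedule on $[0,t]$ unchanged for as long as the tagged job is present. Hence $T$ is a $\mathcal G_t$-stopping time.

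A job with $w<u$ and $a>0$ overtakes the tagged job at time $c=a/(1-w/u)$, and it lies in $C_t$ exactly when $c>t$. The points $(c,x,w)$ form a Poisson process with intensity $(1-w/u)dc\,\nu(dx,dw)$, which is homogeneous in $c$. The jobs with $w=u$ and $a>0$ are independent of $\mathcal G_\infty$. By the strong Markov property, given $\mathcal G_T$ the jobs in $C_T$ form a Poisson process with the original intensity.

At time $T$ the tagged job is top ranked. The jobs outside $C_T$ with $w\le u$ would outrank it, so they have left. Those in $C_T$ have not been served. This proves (i).

Now take $y=0$. A job with $w>u$ that is present at time $T$, or arrives later, never again outranks the tagged job. Thus, after $T$, the tagged job is delayed only by the jobs with $c>T$, each of which places its whole size ahead of it at time $c$. This gives the first claim in (ii). The Laplace exponent inverted in \eqref{eq:passage} is $\psi_u(q)/u$, which gives \eqref{eq:residence}.
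\end{proof}

It follows that $\dot q_u$, $q_u/\theta$ and $e^{-yq_u}$ are CM in $\theta$. Also, a subordinator has no fixed discontinuities, so the sojourn time of a job with size $x$ and scale $u$ is almost surely $T_u(x)$.

\subsection{Waiting time distribution}\label{sec:LST}

To find $F$ we use the method of collective marks (Chapter~7 of \cite{K1975}). Fix $u$ and $\theta$, write $q=q_u$, and call a job \emph{fast} if its scale is at most $u$. Scatter marks over the work of the fast jobs according to independent Poisson processes with rate $q$. Such a mark leaves when the particle carrying it is served.

Add an independent Poisson stream of \emph{free} marks, with rate $\varphi_u(q)$. A free mark carries no work, accumulates priority with scale $u$, and leaves as soon as no job present outranks it. Free marks that leave together do so in their order of arrival. Marks have no effect on the schedule. The system is \emph{clear} when it contains no marks.

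Suppose that a tagged job with scale $v>u$ is in service at time $T_v(y)$, with priority $p=T_v(y)/v$. By Lemma~\ref{lemma:tagged}(i), the fast jobs with scale $w$ that are present are those that arrived in the last $wp$ time units, and they still carry all their marks. The free marks present are those outranked by the tagged job, namely those that arrived in the last $up$ time units. Given $p$, the system is therefore clear with probability
\begin{equation}\label{eq:clear}
\exp\Big(-p\int_{w\le u}w(1-e^{-qx})\,d\nu-pu\varphi_u(q)\Big)=e^{-p\psi_u(q)}=e^{-\theta p}\ .
\end{equation}
A free mark added at time $0$ leaves at $T_u(0)$, because a tagged job does not affect the others before it enters service. The same computation, with $p=T_u(0)/u$, shows that this mark leaves the system clear with probability $F(u)$.

We now equate the rates of exits from and entries to the clear state. A free mark that finds the system empty counts as one of each. Marked jobs and free marks together arrive as a Poisson process with rate
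\begin{equation*}
\int_{w\le u}(1-e^{-qx})\,d\nu+\varphi_u(q)=q\ ,
\end{equation*}
so exits occur at rate $q\P(\text{clear})$. Entries caused by free marks occur at rate $\varphi_u(q)F(u)$. Given the jobs, the departure epochs of the other marks form a Poisson process with rate $q$ on the set of times at which a fast job is in service. By the Mecke formula, they cause entries at rate $q\P(\text{clear, a fast job is in service})$. Hence
\begin{equation*}
\varphi_u(q)F(u)=q\,\P(\text{clear, no fast job is in service})\ .
\end{equation*}

The system is empty, and thus clear, with probability $1-\rho$. By the Mecke formula and \eqref{eq:clear}, the probability that it is clear while a job with scale above $u$ is in service is $\int_{w>u}\int_0^x\E e^{-\theta T_w(y)/w}dy\,d\nu$. Using \eqref{eq:residence} we arrive at
\begin{equation}\label{eq:balance}
\frac{\varphi_u(q_u)}{q_u}F(u)=1-\rho+\int_{w>u}F(w)\,x\,h(xq_w)\,d\nu\ ,\qquad u>0\ .
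\end{equation}
If no job has a scale above $u$ the integral vanishes, and we recover the lowest priority M/G/1 formula in \cite{KR2017}. In general \eqref{eq:balance} has the following explicit solution, which is verified in the appendix.

\begin{proposition}\label{prop:LST}
For all $u,\theta>0$ we have $F(u)=\exp(-\int_u^\infty\ell_v\,dv)$, where
\begin{equation}\label{eq:ell}
\ell_v=\dot q_v\Big(\varphi_v'(q_v)-\frac{\varphi_v(q_v)}{q_v}\Big)=\dot q_v\,q_v\int_{w\le v}x^2\kappa(xq_v)\,d\nu\ .
\end{equation}
\end{proposition}

The second expression in \eqref{eq:ell} follows from \eqref{eq:hk}. It shows that $\ell_v/\theta$ is CM in $\theta$.

\subsection{Mean slowdown and fairness}\label{sec:fair}

The load that overtakes a job with scale $v$ is
\begin{equation*}
\sigma(v)=\int_{w\le v}x\Big(1-\frac wv\Big)d\nu\ .
\end{equation*}
This function is locally absolutely continuous, is strictly less than $\rho$, and tends to $\rho$. Moreover, $\psi_v'(0)=v(1-\sigma(v))$ and $\sigma'(v)=v^{-2}\int_{w\le v}xw\,d\nu$ almost everywhere. Let $\theta\downarrow0$ in \eqref{eq:residence} and Proposition~\ref{prop:LST}. Since $\ell_v/\theta$ increases as $\theta$ decreases, monotone convergence gives
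\begin{equation}\label{eq:mean}
\E T_u(y)=\frac{y}{1-\sigma(u)}+\frac u2\int_u^\infty\frac{\int_{w\le v}x^2d\nu}{v^2(1-\sigma(v))^2}\,dv\ .
\end{equation}

Suppose that $x\le cw$ for all jobs. Then the integrand in \eqref{eq:mean} is at most $c\sigma'(v)/(1-\sigma(v))^2$, and so
\begin{equation}\label{eq:compare}
\E T_u(y)\le\frac{y}{1-\rho}+\Big(\frac{cu}{2}-y\Big)\Big(\frac1{1-\rho}-\frac1{1-\sigma(u)}\Big)\ .
\end{equation}
The last factor is strictly positive, and equality holds if $x=cw$ for all jobs.

Now let the AP rate be a measurable function $b>0$ of the size, so that $w=1/b(x)$. The slowdown of a job of size $x$ and the slowdown of a typical particle in it are
\begin{equation*}
S_x=\frac{T_{1/b(x)}(x)}{x}\ ,\qquad R_x=\frac{T_{1/b(x)}(xU)}{x}\ .
\end{equation*}
As \eqref{eq:mean} is affine in $y$, their means correspond to $y=x$ and $y=x/2$. Call $b$ \emph{always fair} if $\E S_x\le1/(1-\rho)$ for every size distribution, every load $\rho<1$ and almost every size under that distribution.

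For HRRN, \eqref{eq:compare} is an equality with $c=1$ and $u=x$, and this gives both means. For a general $b$, take $c=\sup_z zb(z)$ and $u=1/b(x)$. If $c\le2xb(x)$, then \eqref{eq:compare} gives $\E S_x\le1/(1-\rho)$.

Conversely, let all jobs have size $z$, so that \eqref{eq:compare} is an equality with $c=zb(z)$. For a tagged job of size $x$ we then have $\E S_x>1/(1-\rho)$ if $zb(z)>2xb(x)$, and $\E R_x>1/(2(1-\rho))$ if $zb(z)>xb(x)$. By dominated convergence in \eqref{eq:mean}, these strict inequalities persist when jobs of size $x$ arrive at a small positive rate. We have proved the following.

\begin{theorem}\label{thm:fair}
Consider the preemptive AP M/G/1 queue with load $\rho<1$.
\begin{enumerate}
\item[(i)] Under HRRN, for every size distribution and every $x>0$,
\begin{equation*}
\E R_x=\frac1{2(1-\rho)}\ ,\qquad
\E S_x=\frac12\Big(\frac1{1-\rho}+\frac1{1-\sigma(x)}\Big)<\frac1{1-\rho}\ ,
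\end{equation*}
where $\sigma(x)=\int_{(0,x]}z(1-z/x)\nu(dz)$.
\item[(ii)] A rate function $b$ is always fair if and only if $\sup_x xb(x)\le2\inf_x xb(x)$.
\item[(iii)] A rate function $b$ guarantees $\E R_x\le1/(2(1-\rho))$, in the same sense, if and only if $xb(x)$ is constant, that is, the discipline is HRRN.
\end{enumerate}
\end{theorem}

For a fixed size distribution and a fixed $x$, $\sigma(x)$ stays away from $1$ as $\rho\uparrow1$. Thus in heavy traffic HRRN halves the PS mean slowdown of each job size. Note also that \eqref{eq:compare} does not require the scale to be a function of the size. The bound $1/(1-\rho)$ remains valid if the server uses as the scale an estimate $w\in[x,2x]$, drawn independently for each job. For example, it is enough to know the size rounded up to a power of two.

\subsection{Particle slowdown distribution}\label{sec:main}

From here on the discipline is HRRN. By \eqref{eq:residence}, the LST of $R_u$ is
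\begin{equation*}
r(u)=\E e^{-\theta R_u}=F(u)h(uq_u)\ ,
\end{equation*}
and we differentiate it with respect to the job size $u$. What is special about HRRN is that, with $w=x$, differentiating \eqref{eq:psi} gives
\begin{equation}\label{eq:special}
\psi_u'(q)=u\varphi_u'(q)+\varphi_u''(q)\ ,\qquad \varphi_u''(q)=\int_{(0,u]}x^2e^{-qx}\nu(dx)\ .
\end{equation}

Write $q=q_u$, $z=uq_u$ and
\begin{equation*}
D=\varphi_u'(q)-\frac{\varphi_u(q)}{q}=q\int_{(0,u]}x^2\kappa(qx)\nu(dx)\ .
\end{equation*}
Both $F$ and $z$ are locally absolutely continuous in $u$. Proposition~\ref{prop:LST} gives $F'=F\dot qD$ almost everywhere. From \eqref{eq:dq} in the appendix and \eqref{eq:special},
\begin{equation*}
\frac{dz}{du}=q-u\varphi_u(q)\dot q=\dot q\big(q\psi_u'(q)-u\varphi_u(q)\big)=\dot q\big(zD+q\varphi_u''(q)\big)\ .
\end{equation*}
Therefore, by \eqref{eq:hk},
\begin{align*}
r'(u)&=F\dot q\big[Dh(z)-\kappa(z)\big(zD+q\varphi_u''(q)\big)\big]\\
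&=F\dot q\big[De^{-z}-q\varphi_u''(q)\kappa(z)\big]\\
&=F\dot q\,q\int_{(0,u]}x^2\big[e^{-qu}\kappa(qx)-e^{-qx}\kappa(qu)\big]\nu(dx)\ .
\end{align*}
The last bracket equals $\int_0^1t\,(e^{-q(u+xt)}-e^{-q(x+ut)})dt$. Hence
\begin{equation}\label{eq:key}
-\frac{r'(u)}{\theta^2}=F(u)\,\dot q_u\Big(\frac{q_u}{\theta}\Big)^2\int_{(0,u]}x^2\int_0^1t\int_{x+ut}^{u+xt}e^{-sq_u}\,ds\,dt\,\nu(dx)\ .
\end{equation}

The innermost interval has length $(u-x)(1-t)\ge0$, so every factor on the right is CM in $\theta$. Integrating over $u$, we find that $\theta^{-2}(r(x)-r(x'))$ is CM whenever $x<x'$. The means of $R_x$ and $R_{x'}$ agree by Theorem~\ref{thm:fair}, so Lemma~\ref{lemma:order} yields $R_{x'}\lcx R_x$.

Next we identify the two ends of this family. As $u\to\infty$ we have $F(u)\to1$ and $q_u\to0$. By dominated convergence,
\begin{equation*}
\frac{\theta}{uq_u}=1-\int_{(0,u]}x\Big(1-\frac xu\Big)h(xq_u)\nu(dx)\to1-\rho\ .
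\end{equation*}
Thus $r(\infty)$ is the LST of $U/(1-\rho)$. Integrating \eqref{eq:key} over $(x,\infty)$ gives $U/(1-\rho)\lcx R_x$.

For the other end, let $M$ be the stationary value of the largest ratio of time in system to size among the jobs present, with $M=0$ in an empty system. It is the priority of the job in service, so the Mecke formula gives
\begin{equation}\label{eq:M}
\P(M\in\cdot)=(1-\rho)\delta_0+\int\P(R_x\in\cdot)\,x\nu(dx)\ .
\end{equation}
As $u\downarrow0$, \eqref{eq:bounds} shows that $\varphi_u(q_u)/q_u\to1$ and $uq_u\to\theta$. It then follows from \eqref{eq:balance} that
\begin{equation}\label{eq:zero}
F(0+)=1-\rho+\int r(x)\,x\nu(dx)=\E e^{-\theta M}\ ,\qquad r(0+)=h(\theta)F(0+)\ .
\end{equation}
By \eqref{eq:MD1}, the LST $r^*$ of $V+U$ satisfies $r^*=h(\theta)(1-\rho+\rho r^*)$. Subtracting and rearranging,
\begin{equation*}
r^*-r(0+)=\frac{h(\theta)}{1-\rho h(\theta)}\int\big(r(0+)-r(x)\big)\,x\nu(dx)\ .
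\end{equation*}
The first factor is $\sum_{n\ge0}\rho^nh(\theta)^{n+1}$, which is CM, and $\theta^{-2}(r(0+)-r(x))$ is CM by \eqref{eq:key}. Hence $\theta^{-2}(r^*-r(0+))$ is CM, and so is $\theta^{-2}(r^*-r(x))$. This proves $R_x\lcx V+U$. Comparing \eqref{eq:M} with \eqref{eq:MD1} then gives $M\lcx V$.

It remains to see that no other discipline has a better guarantee. This is the classical convex optimality of FCFS (cf.\ \cite{V1977}), applied to particles. Let all jobs have size $1$. Take any schedule that is jointly stationary with the input, even one that uses the future, and let $R$ be the waiting time of a typical particle. By Little's law, $\rho\E(R-y)^+$ is the mean amount of work present at time $0$ that arrived before time $-y$. At most $y$ units are served during $[-y,0]$, and the workload at time $-y$ is at least that of a work conserving server. Therefore
\begin{equation}\label{eq:lower}
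\rho\E(R-y)^+\ge\E(V-y)^+=\rho\E(V+U-y)^+\ ,\qquad y\ge0\ .
\end{equation}
We can now state the main result.

\begin{theorem}\label{thm:main}
In the M/G/1 queue under preemptive HRRN, for every size distribution with load $\rho<1$ and all $0<x<x'$,
\begin{equation*}
\frac{U}{1-\rho}\ \lcx\ R_{x'}\ \lcx\ R_x\ \lcx\ V+U\ ,\qquad M\ \lcx\ V\ .
\end{equation*}
In particular, $\E M=\rho/(2(1-\rho))$, and $\E f(R_x)\le\E f(V+U)$ for every convex $f$. If $f$ is non-decreasing and convex, then no stationary discipline guarantees a smaller bound on $\E f(R_x)$ for all size distributions with load $\rho$.
\end{theorem}

By Theorem~\ref{thm:fair}(iii), HRRN is the only AP regime with a fixed rate function that has this minimax property.

\subsection{Slowdown tail of a whole job}\label{sec:tail}

The last particle of a job waits longer than a typical one, but Theorem~\ref{thm:main} controls it as well. By Lemma~\ref{lemma:tagged}, $S_x=X+Z$, where $X=T_x(0)/x$ and $Z=\tau(x)/x$ are independent. Put $\gamma=2(1-\rho)$. We use twice the inequality
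\begin{equation}\label{eq:elementary}
(1-s)(e^{2s}-1)\le2s\ ,\qquad 0\le s\le1\ ,
\end{equation}
which follows by comparing the power series of $(e^{2s}-1)/(2s)$ and $1/(1-s)$.

First consider $X$. The function $\theta^{-1}(F(x)-F(0+))=\int_0^xF(v)(\ell_v/\theta)dv$ is CM. By \eqref{eq:zero} and Lemma~\ref{lemma:order}(i), $X$ is stochastically smaller than $M$. Recall that $V$ is distributed as $\sup_{t\ge0}(N(t)-t)$, where $N$ is a Poisson process with rate $\rho$. Taking $s=1-\rho$ in \eqref{eq:elementary} shows that $e^{\gamma(N(t)-t)}$ is a supermartingale, so $\P(V>y)\le e^{-\gamma y}$. For $t\ge1/\gamma$, Markov's inequality and $M\lcx V$ give
\begin{equation*}
\P(X>t)\le\P(M>t)\le\gamma\,\E\Big(V-t+\frac1\gamma\Big)^+\le e^{1-\gamma t}\ .
\end{equation*}
For $t<1/\gamma$ the bound $\P(X>t)\le e^{1-\gamma t}$ is trivial.

Now consider $Z$. The overtaking process $J$ has L\'evy measure $(1-z/x)\nu(dz)$ on $(0,x]$. Taking $s=z/x$ in \eqref{eq:elementary} shows that $\exp(2(J(t)-\rho t)/x)$ is a supermartingale. At the time $\tau(x)=xZ$ we have $J=xZ-x$, so optional stopping gives $\E e^{\gamma Z}\le e^2$. Conditioning on $Z$, we get $\P(S_x>t)\le e^{1-\gamma t}\E e^{\gamma Z}$, and hence the following.

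\begin{theorem}\label{thm:tail}
In the M/G/1 queue under preemptive HRRN, for every size distribution with load $\rho<1$ and every $x>0$,
\begin{equation*}
\P(S_x>t)\le e^{3-2(1-\rho)t}\ ,\qquad t\ge0\ .
\end{equation*}
\end{theorem}

No stationary discipline satisfies such a bound at all loads with the constant $2$ replaced by a larger one. Indeed, $\E e^{\theta V}=\infty$ for $\theta=2(1-\rho)/\rho$, because then $\rho\E e^{\theta U}\ge\rho(1+\theta/2)=1$. By \eqref{eq:lower}, the slowdown in the M/D/1 queue has an infinite exponential moment of this order under every such discipline. For comparison, under PS the slowdown of a vanishingly small job is geometric with decay rate $\log(1/\rho)$, which is about $\gamma/2$ at high load.

\subsection{L\'evy input}\label{sec:levy}

None of the bounds involves the arrival rate, so they extend to input with infinitely many small jobs, as allowed in \cite{KR2017}. Let the jobs be the jumps of a driftless subordinator whose L\'evy measure satisfies $\rho=\int x\nu(dx)<1$. Let $T_x^{(n)}(y)$ be the HRRN waiting times when only the tagged job and the jumps larger than $1/n$ are admitted. The next statement is proved in the appendix.

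\begin{proposition}\label{prop:levy}
The times $T_x^{(n)}(y)$ are non-decreasing in $n$. If the waiting times for the L\'evy input are defined as their limits, then the formulas and bounds for $R_x$ and $S_x$ in Theorems~\ref{thm:fair}(i), \ref{thm:main} and~\ref{thm:tail} remain valid.
\end{proposition}

\section{Concluding remarks}\label{sec:conclusion}

Variability of job sizes usually harms a queue. We have shown that when priority accumulates in inverse proportion to size, it does not change the mean slowdown of a particle, and the spread of that slowdown is greatest when there is no variability at all. The proof rests on the identities \eqref{eq:special} and \eqref{eq:key}. A coupling that explains them would be of interest, and might indicate what remains true without Poisson arrivals.

The exact minimax property is proved for particles only. For whole jobs we have the exact distribution, the comparison of means with PS, and a uniform tail bound. We do not know whether $\E f(S_x)$ is at most its PS value for every increasing convex $f$. Our results also do not settle the conjecture of \cite{M2007}, which asks for an M/D/1 guarantee for whole jobs at a fixed arrival rate. Finally, preemption is essential, since without it a very small job may have to wait for the residual service of a large one.

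\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:LST}]
Fix $\theta$. By \eqref{eq:psi} and \eqref{eq:bounds}, $q_u$ is locally Lipschitz in $u$ and tends to $0$ as $u\to\infty$. Except at the countably many atoms of the scale distribution, differentiating $\psi_u(q_u)=\theta$ gives
\begin{equation}\label{eq:dq}
\frac{\partial q_u}{\partial u}=-\varphi_u(q_u)\dot q_u\ .
\end{equation}
Define a function $g$ and a measure $\beta$ on $(0,\infty)$ by
\begin{equation*}
g(u)=\frac{\varphi_u(q_u)}{q_u}=1-\int_{w\le u}xh(xq_u)\,d\nu\ ,\qquad
\beta(A)=\int_{w\in A}xh(xq_w)\,d\nu\ .
\end{equation*}
Then $1-\rho\le g\le1$, $g(\infty)=1-\rho$, and $\beta$ has mass at most $\rho$. Equation \eqref{eq:balance} reads
\begin{equation}\label{eq:volterra}
g(u)F(u)=1-\rho+\int_{(u,\infty)}F\,d\beta\ .
\end{equation}

Let $0<u_0<u$. For $w\le u$, write $h(xq_u)$ as $h(xq_{w\vee u_0})$ plus the integral of $\partial_vh(xq_v)$ over $(w\vee u_0,u)$. By Fubini's theorem and \eqref{eq:dq},
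\begin{align*}
g(u)-g(u_0)&=-\beta((u_0,u])+\int_{u_0}^u\frac1{q_v}\Big(\varphi_v'(q_v)-\frac{\varphi_v(q_v)}{q_v}\Big)\frac{\partial q_v}{\partial v}\,dv\\
&=-\beta((u_0,u])-\int_{u_0}^ug(v)\ell_v\,dv\ .
\end{align*}
Since $\ell_v\ge0$, this implies $\int_0^\infty\ell_v\,dv\le\rho/(1-\rho)$. The function $\hat F(u)=\exp(-\int_u^\infty\ell_v\,dv)$ is therefore absolutely continuous and tends to $1$ as $u\to\infty$. The product rule gives
\begin{equation*}
d(g\hat F)=\hat F\,dg+g\ell\hat F\,du=-\hat F\,d\beta\ .
\end{equation*}
Integrating over $(u,\infty)$ shows that $\hat F$ solves \eqref{eq:volterra}.

The difference $\Delta=|F-\hat F|\le1$ satisfies $\Delta(u)\le(1-\rho)^{-1}\int_{(u,\infty)}\Delta\,d\beta$. The set of strictly increasing $n$-tuples has $\beta^{\otimes n}$-measure at most $\rho^n/n!$. Iterating $n$ times thus gives $\Delta\le(\rho/(1-\rho))^n/n!$, and so $F=\hat F$.
\end{proof}

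\begin{proof}[Proof of Proposition~\ref{prop:levy}]
Compare systems $n$ and $n+1$, starting from a time before $0$ at which both are empty. Suppose that some job leaves system $n+1$ strictly earlier than it leaves system $n$, and let $t$ be the first time this happens. Before $t$, every job present in system $n$ is also present in system $n+1$. The ranking of two jobs at a given time is the same in both systems. Hence, before $t$, the job in question is served in system $n$ whenever it is served in system $n+1$. It has therefore left system $n$ by time $t$, a contradiction.

It follows that a job common to both systems that is in service in system $n+1$ is either in service in system $n$ or has left it. This proves the monotonicity.

The loads of the truncated systems increase to $\rho$, their functions $\sigma$ increase to that of $\nu$, and the corresponding M/D/1 workloads increase stochastically to $V$. By monotone convergence, the means, the quantities $\E(R_x-y)^+$ and the probabilities $\P(S_x>t)$ all converge to those of the limits. The formulas and bounds therefore pass to the limit.
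\end{proof}

\end{document}
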